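\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\begin{document}

\title{Dual-Curve Services on Convex Capacity Regions:\\ Causality Costs $\Theta(\log\log n)$ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with one linear capacity constraint can guarantee a set of worst-case services exactly when their spectra fit within every slot interval, and it gains nothing by foreseeing arrivals. What remains of this when $n$ flows of divisible tasks share an arbitrary, fixed, convex capacity region? We extend the spectrum from intervals to price sequences and obtain a condition, additive across flows, that holds if and only if a clairvoyant scheduler can maintain all guarantees. We then measure how far this condition is from causal schedulability. First, for dual-curve services, which include all service curves, we give an explicit causal scheduler that maintains all guarantees whenever the condition holds, provided that the region is enlarged by a factor of $O(\log\log n)$. The factor depends on neither the curves, nor the horizon, nor the shape of the region. Second, we show that this order is optimal: some systems of service curves satisfy the condition and yet force every causal scheduler to use a factor of $\Omega(\log\log n)$. Finally, we show that the result does not extend to general min-plus services, for which a factor of $\Omega(n^{1/21})$ can be necessary.
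\end{abstract}

\section{Introduction}\label{S:intro}

When flows share a server of constant capacity, deterministic service guarantees are well understood. Delay bounds and service curves can be guaranteed whenever no interval is overbooked, and serving the earliest deadline first guarantees them \cite{Liebeherr,Cruz,SCED}. Xu and Andersland \cite{XA,XA2} carried this theory to arbitrary worst-case services. Each service has a spectrum, which lists the capacity that it needs in every slot interval, and a system is schedulable if and only if the spectra sum to no more than what the server supplies.

Many servers are not of this kind. In a multiuser wireless system, a switch, or a machine with several bottlenecks, the rates available in a slot form a convex region. The last section of \cite{XA} poses the schedulability problem for such regions and traces its difficulty to the lack of a counterpart to the spectrum. The fallback offered there, a test based on an inscribed linear region, can waste a factor of $n$ when there are $n$ flows. In this paper, we take up the problem by asking two questions: What should replace the spectrum? and How much extra capacity makes the resulting condition sufficient?

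\subsection{Prices in Place of Intervals}

Suppose that service is sold at prices that vary from slot to slot. The price spectrum of a worst-case service lists, for each price sequence, the least budget that pays for the guarantee whatever the arrivals. A price of one on an interval and zero elsewhere gives back the ordinary spectrum. Our price condition requires that, at any prices, the flows' budgets total no more than the server could earn. By convex duality, it holds exactly when all guarantees can be maintained by a clairvoyant scheduler, one that knows all arrivals in advance.

This much is elementary. The difficulty is that real schedulers are causal. On a non-linear region, the right flows to serve now are those that will be hard to serve alongside the traffic that comes next, and a causal scheduler does not know which these are.

\subsection{Three Results}

Our main result is that, for dual-curve services and divisible tasks, this ignorance costs very little. On every convex capacity region, the price condition is necessary for schedulability, and it is sufficient once the region is enlarged by a factor of $O(\log\log n)$. For a region with $m$ linear constraints, $n$ can be replaced by $\min\{n,m\}$. The scheduler that achieves this is an auction in which tasks raise their bids as they wait. Its analysis rests on a property of dual-curve services that job sequences in general lack: traffic that a flow is entitled to send, it is also entitled to send more slowly.

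Our second result is that the double logarithm cannot be improved, even if each flow is promised nothing but a delay bound on one burst of known size.

Our third result marks a boundary within the hierarchy of services in \cite{XA}. One step above dual-curve services are min-plus services, whose guarantees may vary with time. For them, the cost of causality can be polynomial in $n$.

Section~\ref{S:model} describes the model, and Section~\ref{S:price} introduces the price spectrum. The three results are proved in Sections~\ref{S:auction}, \ref{S:lower}, and \ref{S:minplus}, as Theorems~\ref{T:upper}, \ref{T:lower}, and \ref{T:minplus}. Section~\ref{S:remarks} discusses their limits.

\section{The Service Model}\label{S:model}

We use the continuous traffic model proposed for non-linear capacity in \cite[Sec.~IX]{XA}. Slot $i\in\mb N=\{0,1,\ldots\}$ occupies the time interval $[i,i+1)$. Flows are indexed by $\omega\in\Omega=\{1,\ldots,n\}$, and the index is dropped when a single flow is discussed. Tasks are divisible and arrive at the beginnings of slots.

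A \term{cumulative vector} is a non-decreasing real sequence that starts with $0$. For a flow with initial backlog $b$, a \term{queued arrival vector} is a cumulative vector $\bs q$ with $q_1\ge b$. For $j>0$, $q_j$ counts the backlog and the arrivals in slots $0,\ldots,j-1$. The \term{departure vector} $\bs d$ counts, in $d_j$, the tasks served in those slots. A \term{worst-case service} $\bs\psi$ assigns to each $\bs q$ a cumulative vector $\bs\psi(\bs q)\le\bs q$. We call $\bs d$ \term{acceptable} if $\bs\psi(\bs q)\le\bs d\le\bs q$.

Two classes of services from \cite{XA} concern us. A \term{min-plus service} has the form
\begin{equation}\label{E:minplus}
\psi_j(\bs q)=\min_{i\le j}\,(q_i+s_{ij}),
\end{equation}
where the \term{spectral matrix} $[s_{ij}]$ vanishes for $i\ge j$, is non-decreasing in $j$ and non-increasing in $i$, and satisfies $s_{ij}\le(s_{0j}-b)^+$ for $i\ge1$. A \term{dual-curve service} is given by two cumulative vectors, $\bs u$ and $\bs v$, whose entries may also be infinite, through
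\begin{equation}\label{E:dual}
\psi_j(\bs q)=\min\Big\{u_j,\ \min_{0<i\le j}(q_i+v_{j-i})\Big\}.
\end{equation}
It is the min-plus service with
\begin{equation}\label{E:dualS}
s_{0j}=u_j,\qquad s_{ij}=\min\{(u_j-b)^+,\,v_{j-i}\}\quad(1\le i\le j).
\end{equation}
A \term{service curve} is the case $\bs u=\bs v$, $b=0$.

A \term{capacity region} is a compact convex set $\mb C\subset\mb R_+^n$ that is closed downward within $\mb R_+^n$ and has $c^\omega:=\max_{x\in\mb C}x^\omega>0$ for all $\omega$. We write
\[
h(y):=\max_{x\in\mb C}\sum_\omega y^\omega x^\omega\quad(y\in\mb R_+^n),\qquad
\kappa:=\max_{x\in\mb C}\sum_\omega\frac{x^\omega}{c^\omega}.
\]
The \term{parallelism} $\kappa$ lies in $[1,n]$ and equals $1$ for a linear region. If $\mb C=\{x\ge0\mid Ax\le\bs1\}$, where $A\ge0$ has $m$ rows, then $1/c^\omega=\max_rA_{r\omega}\le\sum_rA_{r\omega}$, so $\kappa\le m$.

\begin{definition}\label{D:sched}
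A system of worst-case services is \term{clairvoyantly schedulable} on $\mb C$ if, for all $\bs q^1,\ldots,\bs q^n$, there are acceptable departure vectors with $[d^\omega_{i+1}-d^\omega_i]_{\omega\in\Omega}\in\mb C$ for every $i$. It is \term{schedulable} on $\mb C$ if, in addition, these vectors can be chosen causally, so that the service in slot $i$ depends only on the arrivals in slots $0,\ldots,i$.
\end{definition}

We will twice need to know that a min-plus service can be made to demand prescribed amounts in prescribed intervals.

\begin{lemma}\label{L:force}
Given a min-plus service, consider finitely many disjoint slot intervals with positive weights, such that those inside any $[i,j)$ have total weight at most $s_{ij}$. If $b>0$, assume that none contains slot $0$. Suppose that each interval's weight arrives in its first slot, and that nothing else arrives. Then every acceptable $\bs d$ serves, during each interval, at least that interval's weight.
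\end{lemma}

\begin{IEEEproof}
Let $[a,e)$ be one of the intervals. For $1\le i\le e$, $q_e-q_i$ is the weight inside $[i,e)$, so $q_e\le q_i+s_{ie}$. The same holds for $i=0$ if $b=0$. If $b>0$, then $0<q_e-b\le s_{1e}\le(s_{0e}-b)^+$, so again $q_e\le s_{0e}$. Hence $\psi_e(\bs q)=q_e$, and $d_e-d_a\ge q_e-q_a$.
\end{IEEEproof}

\section{The Price Spectrum}\label{S:price}

In this section, we define the price spectrum, show that it characterizes clairvoyant schedulability, and illustrate what it captures that the ordinary spectrum misses. A \term{price sequence} is a non-negative sequence $\bs y=[y_i]_{i\in\mb N}$ with finite support.

\begin{definition}\label{D:price}
The \term{price spectrum} of $\bs\psi$ assigns to each price sequence the value
\[
\lambda(\bs\psi;\bs y):=\sup_{\bs q}\ \inf_{\bs d\ \mathrm{acceptable}}\ \sum_iy_i(d_{i+1}-d_i).
\]
A system satisfies the \term{price condition} on $\mb C$ if, for all price sequences $\bs y^1,\ldots,\bs y^n$,
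\begin{equation}\label{E:PC}
\sum_\omega\lambda(\bs\psi^\omega;\bs y^\omega)\le\sum_ih(y_i^1,\ldots,y_i^n).
\end{equation}
\end{definition}

If $\bs y$ is the indicator of $[i,j)$, then $\lambda(\bs\psi;\bs y)=\sup_{\bs q}(\psi_j(\bs q)-q_i)^+$, which is the spectral value $\lambda_{ij}$ of \cite{XA}. Taking every $\bs y^\omega$ to be a multiple of this indicator, we see that (\ref{E:PC}) implies
\begin{equation}\label{E:interval}
[\lambda_{ij}^\omega]_{\omega\in\Omega}\in(j-i)\,\mb C\qquad\forall\,i<j.
\end{equation}
For a linear region, (\ref{E:interval}) is the schedulability condition of \cite{XA}.

\begin{theorem}\label{T:clair}
A system of worst-case services is clairvoyantly schedulable on $\mb C$ if and only if it satisfies the price condition on $\mb C$.
\end{theorem}

\begin{IEEEproof}
For necessity, fix the arrivals. The payments for a clairvoyant schedule total at most the right side of (\ref{E:PC}), and hence so do the infima in Definition~\ref{D:price}. Since the flows' arrivals can be chosen independently, we may take the supremum in each term separately.

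For sufficiency, fix the arrivals and a horizon $J$. The services that acceptable departure vectors give in slots $0,\ldots,J-1$ form a compact convex set $\mb X\subset\mb R_+^{nJ}$. If $\mb X$ misses $\mb C^J$, it also misses the closed convex set $\mb C^J-\mb R_+^{nJ}$. A hyperplane strictly separating the two has a non-negative normal, and that normal violates (\ref{E:PC}). So there is a schedule for every finite horizon. As $\mb C$ is compact, a diagonal argument gives one for all slots.
\end{IEEEproof}

\begin{example}\label{Ex:burst}
The \term{single-burst service} $(w,D)$ is the service curve with $v_j=0$ for $j<D$ and $v_j=w$ for $j\ge D$. Here $\psi_j(\bs q)=\min\{w,q_{j-D+1}\}$ for $j\ge D$, and $\psi_j(\bs q)=0$ otherwise. So each of the first $w$ tasks must be served within the $D$ slots that begin with its arrival. Write $y^*(D)$ for the $D$th largest term of a non-negative, finitely supported sequence $\bs y$. Serving each task in the cheapest of its $D$ slots shows that
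\begin{equation}\label{E:burst}
\lambda(\bs\psi;\bs y)\le w\,y^*(D).
\end{equation}
\end{example}

\begin{example}\label{Ex:tree}
Take one flow, with single-burst service $(|I|,|I|)$, for each dyadic slot interval $I\subseteq[0,2^K)$. Let $\mb C$ be defined by the constraints $\sum_{I\ni t}x^I\le2$, one for each integer $0\le t<2^K$. Then (\ref{E:interval}) holds, because the powers of two up to $j-i$ sum to less than $2(j-i)$. But if $\bs y^I$ is the indicator of $I$, the two sides of (\ref{E:PC}) are $(K+1)2^K$ and $2\cdot2^K$. So intervals alone underestimate the capacity that this system needs by a factor of order at least $\log n$.
\end{example}

\section{The Auction Scheduler}\label{S:auction}

By Theorem~\ref{T:clair}, the price condition is necessary for schedulability. Our main theorem is a near converse.

\begin{theorem}\label{T:upper}
If a system of dual-curve services satisfies the price condition on $\mb C$, it is schedulable on $\sigma\mb C$, where
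\[
\sigma=2500\log_2(12+\log_2\kappa).
\]
\end{theorem}

So a dual-curve system can be admitted on $\mb C$ if it satisfies the price condition on $\mb C/\sigma$, and must be denied if it violates the condition on $\mb C$. Put differently, the scheduler constructed below needs at most $\sigma$ times the capacity that any scheduler needs, clairvoyant or not.

To prove the theorem, we divide the traffic into batches and show that the price condition limits what batches can pay during short parts of their windows. We then define the auction, show that it cannot sustain a rise in prices, and conclude that it misses no deadline. Throughout, the price condition is assumed, and each flow's unit of traffic is chosen so that $c^\omega=1$. Thus $h(y)\ge\max_\omega y^\omega$, and $\sum_\omega x^\omega\le\kappa$ on $\mb C$.

\subsection{Batches}\label{SS:batches}

Identify a flow's tasks with their positions $\xi>0$ in its arrival order. Task $\xi$ arrives in the slot $r$ with $q_r<\xi\le q_{r+1}$. Its \term{deadline} is $e:=\min\{j\mid\psi_j(\bs q)\ge\xi\}>r$. Tasks without a finite deadline can be ignored. By (\ref{E:dual}), $e$ is known on arrival, since the terms with $i>r$ are at least $\xi$ in any case.

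A \term{batch} consists of all tasks of a flow with given $r$ and $e$, when these have positive total size $w$. Its \term{window} is $[r,e)$, of length $D:=e-r$. The batches with windows inside $[i,j)$ make up the tasks in $(q_i,\psi_j(\bs q)]$, so their total size is
\begin{equation}\label{E:demand}
(\psi_j(\bs q)-q_i)^+\le s_{ij}.
\end{equation}

It suffices to \emph{offer} each batch $w$ units of service within its window. Indeed, let a flow be offered $x_i$ in slot $i$ and use as much of it as its queue permits. Then $d_j=\min_{i\le j}(q_i+x_i+\cdots+x_{j-1})$. The offers during $[i,j)$ cover the left side of (\ref{E:demand}), so $d_j\ge\psi_j(\bs q)$.

The batches with $r=0$ are easily dealt with. Those due by $j$ have total size at most $u_j=\lambda_{0j}$. In slot $i$, offer them $2u_{2(i+1)}/(i+1)$, earliest deadline first. By (\ref{E:interval}), these offers form a vector in $4\mb C$. At least $j/2$ of the slots $i<j$ have $2(i+1)\ge j$, and each of them offers at least $2u_j/j$, which is enough. From now on, all batches have $r\ge1$.

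\subsection{Dilation}

A batch that pays a high price during a fraction $\theta$ of its window may still be cheap to serve elsewhere in the window. If the prices are replayed slowly, however, that fraction can hold an entire window. A dual-curve service allows the flow to send the batch just then.

\begin{lemma}\label{L:dilate}
Let $y(t)\in\mb R_+^n$, $t\ge0$, be a step function with bounded support, and let $0<\theta\le1/3$. For each batch $B$ in a finite set, let $J_B$ be a half-open interval of length $\theta D_B$ in the middle third of its window, throughout which the price of its flow is at least $p_B\ge0$. Then
\[
\sum_Bw_Bp_B\le\frac{24}{\theta}\int h(y(t))\,dt.
\]
\end{lemma}

\begin{IEEEproof}
Let $\alpha:=12/\theta\ge36$, and let $\ell_B$ be the power of two in $(3D_B,6D_B]$. The interval $\alpha J_B$ has length $12D_B\ge2\ell_B$. So it contains a slot interval $W_B$ of length $\ell_B$ whose ends are multiples of $\ell_B$. As $r\ge1$, $W_B$ does not contain slot $0$. Sort the batches into two classes by the parity of $\log_2\ell_B$. We verify the hypotheses of Lemma~\ref{L:force} for each flow and class.

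First, suppose that $W_B$ and $W_{B'}$ meet. Then the two middle thirds share a point $t$. Arrival slots and deadlines are both non-decreasing in $\xi$, so we may assume that $r\le r'$ and $e\le e'$. Hence
\[
D/3\le e-t\le e'-t\le2D'/3,\qquad D'/3\le t-r'\le t-r\le2D/3.
\]
So $\ell_B$ and $\ell_{B'}$ differ by at most a factor of two. Within a class they are therefore equal, and $W_B=W_{B'}$. Giving each distinct interval the total size of its batches as its weight, we obtain disjoint weighted intervals.

Second, consider the batches with $W_B\subseteq[i,j)$, if there are any. Each has $D_B\le(j-i)/3$ and a window that meets $[i/\alpha,j/\alpha)$. So the smallest interval $[i',j')$ containing all their windows has
\[
i'\ge1,\qquad j'-i'\le\Big(\frac1\alpha+\frac23\Big)(j-i)\le j-i,\qquad j'\le\frac j\alpha+\frac j3\le j.
\]
By (\ref{E:demand}) and (\ref{E:dualS}), their total size is at most $s_{i'j'}\le s_{ij}$.

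Now let $\bar y_i^\omega$ be the infimum of $y^\omega$ on $[i/\alpha,(i+1)/\alpha)$. These slot prices are at least $p_B$ on $W_B$. By Lemma~\ref{L:force} and (\ref{E:PC}), the sum of $w_Bp_B$ over either class is at most
\[
\sum_\omega\lambda(\bs\psi^\omega;\bar{\bs y}^\omega)\le\sum_ih(\bar y_i)\le\alpha\int h(y(t))\,dt.
\]
Adding the two classes gives the lemma.
\end{IEEEproof}

\subsection{Definition}

Our bids will range over $O(\log\kappa)$ powers of two. A batch that doubled its whole bid at regular intervals would hold each bid for a fraction $\theta\approx1/\log\kappa$ of its window, and Lemma~\ref{L:dilate} would then cost a factor of $\log\kappa$. We do better by letting a batch buy, at each price, only an amount proportional to the longest time for which half that price has been refused. This cancels the $1/\theta$ in the lemma. What is left is the number of dyadic values of $\theta$, which is $O(\log\log\kappa)$.

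Let $N$ be the least power of two with $N\ge4\log_2\kappa+48$, and let
\[
\gamma:=384\,(1+\log_2N)/N.
\]
Divide each slot into $3N$ \term{ticks}. The first third of a batch's window, which has $ND$ ticks, is its \term{observation period}. The middle third is its \term{bidding period}, and is divided into $N$ \term{stages} of $D$ ticks each.

A batch bids by issuing \term{parcels}, each a request for $2w/N$ units of service. A parcel of \term{level} $i\ge1$ bids $2^i\beta$ per unit, where $\beta$ is the batch's \term{base}. A parcel is \term{open} until it has been fully served or is withdrawn. The \term{level of a stage} is the highest level among the batch's parcels open at the end of that stage, or $0$ if there are none.

\begin{definition}\label{D:auction}
In each tick $\tau$, the \term{auction scheduler} takes four steps.
\begin{itemize}
\item[S1] Each batch whose bidding period begins sets $\beta:=\min_{\tau'}H_{\tau'}/(20\kappa)$, the minimum being over its observation period.
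\item[S2] Each batch that begins a stage issues parcels so that, for every $i\ge0$, the number of level-$(i+1)$ parcels that it has ever issued equals the length of its longest run of consecutive past stages of level at least $i$.
\item[S3] Open parcels are served so as to maximize the \term{revenue}, that is, the sum of bid times amount served, subject to the flows' totals lying in $\gamma\mb C$.
\item[S4] Let $y_\tau^\omega$ be the highest bid of flow $\omega$ still open, and let $\varphi_\tau$ be the highest base among batches in their bidding periods, each being $0$ by default. Record the \term{price index}
\[
H_\tau:=1+h(y_\tau)+\kappa\varphi_\tau.
\]
\end{itemize}
Once the level of a batch's last stage has been recorded, its open parcels are withdrawn.
\end{definition}

In each slot, a flow is offered what its parcels receive during the slot's $3N$ ticks. Only finitely many batches bid at any time, and all of them have already arrived, so the scheduler is well defined and causal.

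\subsubsection*{\textup{[}Three Properties\textup{]}}
First, parcels are issued only when stages begin. So, throughout a stage of level at least $i\ge1$,
\begin{equation}\label{E:level}
y_\tau^\omega\ge2^i\beta.
\end{equation}

Second, a longest run grows by at most one per stage. So, when a batch issues its $k$th parcel of level $i+1$, the $k$ stages just ended all have level at least $i$. We call these stages the parcel's \term{run}.

Third, the revenue in tick $\tau$ is at least $\gamma h(y_\tau)$. To see this, let $x\in\mb C$ attain $h(y_\tau)$, with $x^\omega=0$ whenever $y_\tau^\omega=0$. Scale the allocation of S3 by $1-\epsilon$, and give $\epsilon\gamma x^\omega$ more to the highest-bidding parcel of flow $\omega$ left open. For small $\epsilon>0$, this is feasible by convexity. Since it cannot raise the revenue, the claim follows.

\subsection{The Price Index}

The next lemma says that, starting from any tick, the index cannot average much more than its value in that tick.

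\begin{lemma}\label{L:index}
If $I$ is a finite interval of ticks that begins just after tick $a$, then
\[
\sum_{\tau\in I}H_\tau\le20\,|I|\,H_a.
\]
\end{lemma}

\begin{IEEEproof}
Let $S$, $Y$, and $\Phi$ be the sums over $I$ of $H_\tau$, $h(y_\tau)$, and $\kappa\varphi_\tau$, so that $S=|I|+Y+\Phi$.

We first bound $\Phi$. Consider a batch that bids during $I$. If $a$ lies in its observation or bidding period, then $\kappa\beta\le H_a$, by S1 or S4. Otherwise, its observation period lies in $I$. Let $\varphi_\tau'$ be the highest base among batches of this second kind bidding in tick $\tau$, or $0$ if there are none. If $20\kappa\varphi'_\tau>\ell\ge0$, then $\tau$ lies in the bidding period of a batch whose observation period is contained in $\{\tau'\in I\mid H_{\tau'}>\ell\}$. The two periods are adjacent and equally long, so each maximal interval of that set accounts for at most twice its length in such ticks $\tau$. Integrating over $\ell$ gives $20\kappa\sum_{\tau\in I}\varphi'_\tau\le2S$. Hence
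\begin{equation}\label{E:Phi}
\Phi\le|I|H_a+S/10.
\end{equation}

We next bound the revenue during $I$. The parcels that produce it fall into three cases.
\begin{itemize}
\item[C1] \emph{The parcel has level $1$.} Its bid in tick $\tau$ is at most $2\varphi_\tau$, and at most $\gamma\kappa$ units are served per tick. These parcels produce at most $2\gamma\Phi$.
\item[C2] \emph{The parcel has a higher level, and its run begins no later than $a$.} Either the parcel was open at the end of tick $a$, or its run contains $a$. By S4 or (\ref{E:level}), it bids at most $2y_a^\omega$. These parcels produce at most $2\gamma|I|h(y_a)\le2\gamma|I|H_a$.
\item[C3] \emph{The parcel has a higher level, and its run lies in $I$.} We claim that these parcels produce at most $\gamma Y/2$.
\end{itemize}

To prove the claim, fix a batch. For $i\ge1$, let $k_i\le N$ be the length of its longest run of stages that lie in $I$ and have level at least $i$. Its parcels of level $i+1$ have runs of distinct lengths, so at most $k_i$ of them fall under C3. For $0\le j\le\log_2N$, let $p_j$ be the largest $2^i\beta$ with $i\ge1$ and $k_i\ge2^j$, or $0$ if there is none. Since $k_i\le\sum_{j:\,2^j\le k_i}2^j$, the batch produces under C3 at most
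\[
\frac{2w}{N}\sum_{i\ge1}k_i2^{i+1}\beta\le\frac{4w}{N}\sum_j2^j\sum_{i:\,k_i\ge2^j}2^i\beta\le\frac8N\sum_j2^jwp_j.
\]
If $p_j>0$, then by (\ref{E:level}) the flow's price is at least $p_j$ during $2^j$ consecutive stages in $I$, which form a fraction $\theta=2^j/(3N)$ of the window. Apply Lemma~\ref{L:dilate} to the function that equals $y_\tau$ during each tick $\tau\in I$ and vanishes elsewhere. The integral is $Y/(3N)$, so the sum of $wp_j$ over all batches is at most $24Y/2^j$. The total under C3 is thus at most $192(1+\log_2N)Y/N=\gamma Y/2$.

The revenue during $I$ is at least $\gamma Y$. Therefore $Y\le4\Phi+4|I|H_a$. Using $H_a\ge1$ and (\ref{E:Phi}), we obtain
\[
S\le5|I|H_a+5\Phi\le10|I|H_a+S/2,
\]
which gives the lemma.
\end{IEEEproof}

\subsection{Meeting Deadlines}

A batch that is served too little must drive up the index, and Lemma~\ref{L:index} rules this out.

\begin{IEEEproof}[Proof of Theorem~\ref{T:upper}]
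Fix a batch. Let $a$ be the tick of its observation period that attains the minimum in S1, so that $H_a=20\kappa\beta$. Let $I$ run from just after $a$ to the end of the bidding period. As $|I|\le2ND$, Lemma~\ref{L:index} gives
\[
\sum_{\tau\in I}H_\tau\le800\kappa\beta ND.
\]
If the last $N/4$ stages all had level at least $N/4$, then, by (\ref{E:level}) and $2^{N/4}\ge4096\kappa$, this sum would be at least $1024\kappa\beta ND$. So one of them has a lower level.

Number the stages $1,\ldots,N$. For $0\le i<N/4$, let $t_i$ be the last stage of level at most $i$. It exists because stage $1$ has level $0$. Let $t_{-1}:=0$. We have just shown that $t_{N/4-1}>3N/4$.

All stages after $t_{i-1}$ have level at least $i$. So, by the beginning of stage $t_i$, the batch has issued at least $t_i-t_{i-1}-1$ parcels of level $i+1$. None of them is open at the end of that stage. Summing over $i$, at least $t_{N/4-1}-N/4>N/2$ parcels are fully served, and the batch is offered at least $w$ within its window.

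Together with the offers of Section~\ref{SS:batches} to the batches with $r=0$, the offers in each slot lie in $(4+3N\gamma)\mb C$. Since $N<8(12+\log_2\kappa)$,
\[
4+3N\gamma\le4612+1152\log_2(12+\log_2\kappa)\le\sigma.
\]
\end{IEEEproof}

\subsection{Relation to Earlier Schedulers}

Step S3 is a max-weight rule in the sense of Tassiulas and Ephremides \cite{TE}. Weights that grow exponentially appear in the exponential rule \cite{SS} and in online routing \cite{AAP}. Those works guarantee stability or throughput. Deadline guarantees under interference have been obtained in more specific traffic models, such as frames of packets with target delivery ratios \cite{JS} and multi-hop flows with constant arrival rates \cite{JM}.

That causality can cost capacity is known from multiprocessors, where no online scheduler is optimal for arbitrary jobs \cite{DM} or for sporadic tasks \cite{FGB}. On identical processors, doubling the speed removes the loss \cite{PSTW}. Scheduling on arbitrary packing polytopes was introduced in \cite{IKM}, with completion and flow time as objectives. The work in that line closest to ours is that of J\"ager, Lindermayr, and Zondervan \cite{JLZ}, who achieve constant-competitive weighted flow time with speed $O(\log m)$. Their scheduler also maximizes income at current prices and is analyzed against the support function, and our bound on a tick's revenue is the same perturbation argument as theirs. They do not treat hard deadlines, and their prices never rise. What is specific to our proof is the dilation lemma, the run-length rule S2, and the indexing of bids in S1.

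\section{A Matching Lower Bound}\label{S:lower}

In this section, we show that the order of $\sigma$ in Theorem~\ref{T:upper} is optimal, already for the single-burst services of Example~\ref{Ex:burst}.

\begin{theorem}\label{T:lower}
For every integer $K\ge1$, there is a system of $n\le2^{2^{4K+5}}$ single-burst services, and a capacity region $\mb C$ with at most $n$ linear constraints, such that the system satisfies the price condition on $\mb C$ but is not schedulable on $\sigma\mb C$ for any $\sigma<K/26$.
\end{theorem}

Flows that are promised nothing can be added freely. So Theorems~\ref{T:clair}, \ref{T:upper}, and \ref{T:lower} together show that, for $n$ dual-curve services, the worst-case ratio between the capacities needed by causal and by clairvoyant schedulers is $\Theta(\log\log n)$.

In our construction, each flow is a gambler who predicts a string one symbol at a time and stakes everything on each prediction. Each string gives a capacity constraint, in which a flow's coefficient is its fortune. Fortunes are martingales, so a causal scheduler gains nothing by its choice of when to serve a flow. A clairvoyant scheduler knows when each fortune peaks.

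\subsection{Definition}

Let
\[
T:=2^K,\qquad M:=8T^2,\qquad Q:=M^{T+4},\qquad D_k:=2^k\quad(1\le k\le K).
\]
A \term{string} is a word of length at most $T$ over an alphabet of $Q$ symbols. We write $|z|$ for the length of $z$, and $\zeta\preceq z$ if $\zeta$ is a prefix of $z$. A \term{predictor} $g$ assigns a symbol to each string of length less than $T$. A non-empty string is \term{predicted} if $g$ maps the string without its last symbol to that symbol.

We use a family $\mc G$ of predictors whose values on any $2T$ distinct strings are independent and uniform when $g$ is drawn uniformly from $\mc G$. The standard polynomial construction \cite{WC} provides one. Embed the strings of length less than $T$ in the field with $Q^T$ elements, take all polynomials of degree less than $2T$, and compose each with a fixed map onto the alphabet that has equal fibers. Counting with multiplicity, $|\mc G|=Q^{2T^2}$. Call two strings \term{siblings} if they differ only in their last symbol. For any set $A$ of at most $2T$ non-empty strings,
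\begin{equation}\label{E:indep}
\Pr(\text{all of }A\text{ are predicted})=
\begin{cases}0&\text{if $A$ contains two siblings},\\ Q^{-|A|}&\text{otherwise}.\end{cases}
\end{equation}

For $\zeta\preceq z$, let $m(\zeta,z):=Q^{|z|-|\zeta|}$ if every prefix of $z$ longer than $\zeta$ is predicted, and let $m(\zeta,z):=0$ otherwise. Its mean over $\mc G$ is $1$. For non-empty $z$, let $z_{(k)}$ be the longest proper prefix of $z$ whose length is divisible by $D_k$, and let
\[
a_k(z):=m(z_{(k)},z).
\]
We write $a_k^g(z)$ when the dependence on $g$ must be shown.

There is one flow for each pair $(k,g)$, with single-burst service $(D_k/|\mc G|,\,D_k)$. The region $\mb C$ consists of all $x\ge0$ such that
\begin{equation}\label{E:region}
\sum_{k,g}a_k^g(z)\,x^{k,g}\le13\qquad\text{for every non-empty string }z.
\end{equation}
It is bounded, because each $g$ predicts a string of length one. There are $n=KQ^{2T^2}$ flows and at most $2Q^T\le n$ constraints, and
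\[
\log_2n=\log_2K+2T^2(T+4)(2K+3)\le32T^4=2^{4K+5}.
\]

\subsection{The Causal Scheduler}\label{SS:causal}

Following Yao \cite{Yao}, we test a causal scheduler on random arrivals. Draw a uniform string of length $T$, and let $Z^j$ be its prefix of length $j$. Flow $(k,g)$ receives its whole burst in the first slot $r<T$ such that $D_k$ divides $r$ and $g$ predicts $Z^{r+1}$, if there is one. This happens with probability
\[
1-(1-1/Q)^{T/D_k}\ge\frac{T}{2QD_k}.
\]
The service $x_j^{k,g}$ in slot $j$ is a function of $Z^{j+1}$.

Condition on the burst arriving in slot $r$. For $r\le j<r+D_k$, the coefficients $a_k^g(Z^{j+1})=m(Z^r,Z^{j+1})$ form a martingale that starts at $Q$. In the expectation of $\sum_ja_k^g(Z^{j+1})x_j^{k,g}$ over these slots, each coefficient can therefore be replaced by the last one. The services sum to $D_k/|\mc G|$, so that expectation is $QD_k/|\mc G|$. Removing the conditioning and summing over flows,
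\[
\E\sum_{j<T}\sum_{k,g}a_k^g(Z^{j+1})\,x_j^{k,g}\ge\frac{KT}2.
\]
On $\sigma\mb C$, the left side is at most $13\sigma T$, by (\ref{E:region}). Hence $\sigma\ge K/26$.

\subsection{The Price Condition}

It remains to verify (\ref{E:PC}). From here on, the only randomness is the uniform choice of $g\in\mc G$.

\begin{lemma}\label{L:fortune}
Let $\pi_t(z)\ge0$, for slots $t$ and non-empty strings $z$, have finite support and total $1$. Let $f_k(t):=\sum_z\pi_t(z)a_k(z)$. Then
\[
\sum_{k=1}^KD_k\,\E f_k^*(D_k)\le13.
\]
\end{lemma}

Two facts about non-negative, finitely supported sequences will be used:
\begin{equation}\label{E:rearr}
(F+G)^*(2D)\le F^*(D)+G^*(D),\qquad\sum_{k=1}^KD_kF^*(D_k/2)\le4\|F\|_1.
\end{equation}
The first holds because fewer than $D$ terms of $F$ exceed $F^*(D)$, and likewise for $G$. The second holds because $2^jF^*(2^j)\le2\sum_{2^{j-1}<i\le2^j}F^*(i)$. If the $f_k$ were all equal, the second fact would prove the lemma. We will show that, up to small errors, they can be bounded using functions that do not depend on $k$. The tools are a stopping-time decomposition, like the principal cubes of harmonic analysis, and conditioning on one surviving path, as is customary for branching processes \cite{LPP}.

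\begin{IEEEproof}[Proof of Lemma~\ref{L:fortune}]
Let $\Pi(z):=\sum_t\pi_t(z)$, $P(\zeta):=\sum_{z\succeq\zeta}\Pi(z)\le1$, and $R:=Q/M$. Call a string $\rho$ a \term{record} if $R^{|\rho|}P(\rho)>R^{|\zeta|}P(\zeta)$ for each of its proper prefixes $\zeta$. The empty string is a record. Let $\rho(z)$ be the longest record among the prefixes of $z$. It maximizes $R^{|\zeta|}P(\zeta)$ over these prefixes, so
\begin{equation}\label{E:record}
Q^{|\zeta|}P(\zeta)\le M^TQ^{|\rho(z)|}P(\rho(z))\qquad\forall\,\zeta\preceq z.
\end{equation}
Also, at most $R^i$ records extend a given $z$ by $i\ge1$ symbols, because each has $P(\rho)>R^{-i}P(z)$, and these values sum to at most $P(z)$.

For each $z$, at most one prefix $\zeta$ satisfies $M/Q\le Q^{|\rho(z)|-|\zeta|}P(\rho(z))<M$. Denote it by $\zeta(z)$, and let $\zeta(z):=z$ if there is none. Define
\[
F(t):=\sum_z\pi_t(z)\big(1+m(\zeta(z),z)\big),\qquad
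G_\rho(t):=\sum_{z:\,\rho(z)=\rho}\pi_t(z)\,m(\rho,z),
\]
where $\rho$ ranges over the non-empty records. These functions do not depend on $k$, and
\begin{equation}\label{E:mass}
\E\|F\|_1=2,\qquad\sum_\rho\E\|G_\rho\|_1\le1.
\end{equation}

Now fix $k$. The \term{trail} of $z$ is the set of its prefixes longer than $z_{(k)}$. Call $z$ \term{live} if its whole trail is predicted, that is, if $a_k(z)>0$. If the trails of $z$ and $z'$ meet, then $z_{(k)}=z'_{(k)}$, and their intersection is the trail of the longest common prefix. Let
\[
\mu(z):=Q^{|\rho(z)|-|z_{(k)}|}P(\rho(z)).
\]
Call $z$ \term{light} if $\mu(z)<M/Q$, \term{heavy} if $\mu(z)\ge M$, and \term{medium} otherwise. We bound the contributions of the three kinds to $f_k$.

\emph{Light strings.} Let $X(t):=\sum_{z\text{ light}}\pi_t(z)(a_k(z)-1)$. By (\ref{E:indep}), the covariance of $a_k(z)$ and $a_k(z')$ is at most $0$ if their trails are disjoint. Otherwise, it is at most $Q^{|\zeta|-|z_{(k)}|}$, where $\zeta$ is the longest common prefix. Using $\sum_t\pi_t(z)\pi_t(z')\le\Pi(z)\Pi(z')$ and (\ref{E:record}),
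\[
\sum_t\E X(t)^2\le\sum_{z\text{ light}}\Pi(z)\sum_{\zeta\text{ in the trail of }z}Q^{|\zeta|-|z_{(k)}|}P(\zeta)\le\frac{TM^{T+1}}Q\le\frac1{M^2}.
\]
Hence $\E\|X\|_\infty\le1/M$.

\emph{Medium strings.} For these, $z_{(k)}=\zeta(z)$. So light and medium strings together contribute at most $F(t)+\|X\|_\infty$.

\emph{Heavy strings.} If $z$ is heavy, then $|\rho(z)|>|z_{(k)}|$, because $P\le1$. So $\rho(z)$ lies in the trail of $z$, is itself heavy, and satisfies $a_k(z)=a_k(\rho(z))\,m(\rho(z),z)$. Call $z$ \term{contested} if some live heavy record $\rho'$ is not a prefix of $z$. Given that $z$ is live, there are three cases for such a $\rho'$.
\begin{itemize}
\item[C1] The two trails are disjoint. Then $\rho'$ is live with conditional probability at most $Q^{-(|\rho'|-|\rho'_{(k)}|)}=P(\rho')/\mu(\rho')\le P(\rho')/M$. These bounds sum to at most $T/M$.
\item[C2] The trails meet, and $\rho'$ extends $z$ by $i\ge1$ symbols. The conditional probability is $Q^{-i}$. These sum to at most $\sum_{i\ge1}(R/Q)^i\le2/M$.
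\item[C3] The trails meet, and neither string extends the other. Their union then contains two siblings, so $\rho'$ is not live.
\end{itemize}
Thus $V:=\sum_{z\text{ heavy and contested}}\Pi(z)a_k(z)$ has mean at most $(T+2)/M$. Next, let $z$ and $z'$ be heavy, live, and uncontested. Then $\rho(z')$ is a live heavy record, so it is a prefix of $z$, and hence of $\rho(z)$. By symmetry, $\rho(z)=\rho(z')$. So all such strings together contribute at most $a_k(\rho)G_\rho(t)$ for a single record $\rho$, which depends on $g$ but not on $t$.

Combining the three kinds by the first part of (\ref{E:rearr}),
\[
f_k^*(D_k)\le F^*(D_k/2)+\sum_\rho a_k(\rho)\,G_\rho^*(D_k/2)+\|X\|_\infty+V.
\]
The function $G_\rho$ is determined by the string of length $T$ that $g$ generates when started from $\rho$. By (\ref{E:indep}), this string is independent of $a_k(\rho)$, which has mean $1$. So the factors $a_k(\rho)$ disappear when we take expectations. Multiplying by $D_k$, summing over $k$, and using (\ref{E:rearr}) and (\ref{E:mass}), we find that
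\[
\sum_kD_k\,\E f_k^*(D_k)\le8+4+\frac{2T(T+3)}M\le13.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:lower}]
In view of Section~\ref{SS:causal}, only (\ref{E:PC}) is left. Take price sequences that are not all zero. By linear programming duality, for each slot $t$ there are $\pi_t(z)\ge0$ with
\[
y_t^{k,g}\le\sum_z\pi_t(z)a_k^g(z)\quad\forall\,k,g,\qquad h(y_t)=13\sum_z\pi_t(z).
\]
Scale the prices so that the $\pi_t(z)$ total $1$. The right side of (\ref{E:PC}) is then $13$. By (\ref{E:burst}), the left side is at most $\sum_kD_k\E f_k^*(D_k)$, which is at most $13$ by Lemma~\ref{L:fortune}.
\end{IEEEproof}

\section{Min-Plus Services}\label{S:minplus}

Lemma~\ref{L:dilate} used the fact that a dual-curve service entitles a flow to at least as much in an interval that is longer and ends later. A general min-plus service can tie its guarantee to particular slots. In this section, we show that no other argument can make up for this.

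\begin{theorem}\label{T:minplus}
For every integer $L\ge2$, there is a system of $n\le2^{25}L^{21}$ min-plus services, and a capacity region $\mb C$, such that the system satisfies the price condition on $\mb C$ but is not schedulable on $\sigma\mb C$ for any $\sigma<L/20$.
\end{theorem}

We define the system, bound what a causal scheduler needs, and then exhibit a clairvoyant scheduler.

\subsection{Definition}

Let $\mb F$ be the field with $P$ elements, where $P$ is the power of two in $[16L^4,32L^4)$. The first $T:=(2P)^L$ slots form the level-$1$ \term{frame}. For $1\le k\le L$, each level-$k$ frame is divided into $P$ equal \term{windows}, labeled by $\mb F$, and each half of a window is a level-$(k+1)$ frame. A level-$k$ window has length $D_k:=2(2P)^{L-k}$, and level-$(L+1)$ frames are slots. Levels with larger $k$ are called deeper.

A level-$k$ \term{scene} is a level-$k$ frame together with symbols $\eta_1,\ldots,\eta_{k-1}\in\mb F$. A level-$k$ frame is named by $k-1$ pairs, each consisting of a label and a half. So level-$k$ frames and scenes are words over $\mb F$ of lengths $2(k-1)$ and $3(k-1)$.

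A \term{hash} is a pair $(\alpha,\beta)\in\mb F^2$, which maps the word $(e_1,e_2,\ldots)$ to $\alpha+\sum_je_j\beta^j$. Exactly $P$ hashes take a given value on a given word. Counting roots, at most $3L$ of them take the same value on another given word of the same length, if that length is at most $3L$.

A level-$k$ flow is a triple $(f,g,\eta)$ of two hashes and a symbol, so $n=LP^5\le2^{25}L^{21}$. The flow is \term{eligible} in a level-$k$ frame $I$ if $g(I)=0$. It has $b=0$ and the spectral matrix
\[
s_{ij}:=D_k\cdot\#\{\text{level-$k$ frames in which it is eligible and that have a window inside }[i,j)\}.
\]
For a level-$k$ scene $\xi$ and a label $\ell$, let $\mc M(\xi,\ell)$ be the set of level-$k$ flows that are eligible in the frame of $\xi$ and have $f(\xi)=\ell$. It is a product of $P$ choices for each of $f$, $g$, and $\eta$.

Let $z$ be a level-$(L+1)$ scene, that is, a slot with $L$ symbols. For $1\le k\le L$, let $z_k$ be the level-$k$ scene obtained by truncating $z$, and let $\ell$ label the level-$k$ window that contains the slot. If the slot lies in the first half of that window, let $A_k(z):=\mc M(z_k,\ell)$. Otherwise, let $A_k(z)$ consist of the flows in $\mc M(z_k,\ell)$ whose symbol is $\eta_k$. The region $\mb C$ consists of all $x\in[0,4]^n$ such that
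\begin{equation}\label{E:region2}
\sum_{k=1}^L\frac1{|A_k(z)|}\sum_{\omega\in A_k(z)}x^\omega\le20\qquad\forall\,z.
\end{equation}

\subsection{The Causal Scheduler}\label{SS:causal2}

At the beginning of every level-$(k+1)$ frame, draw $\eta_k$ afresh, uniformly from $\mb F$. The current slot and symbols form a scene $z$, and $z_k$ is constant during each level-$k$ frame. When window $\ell$ of such a frame begins, send $D_k$ tasks to every flow in $\mc M(z_k,\ell)$. A flow receives one burst in each frame in which it is eligible, and no others. By Lemma~\ref{L:force}, it must be served $D_k$ during the window.

Sum the $k$th term of (\ref{E:region2}), evaluated at the current scene, over this window. The first half contributes the average first-half service of the flows in $\mc M(z_k,\ell)$. The second half contributes at least the average amount still owed at the midpoint to those whose symbol is then drawn. The amounts owed do not depend on that draw, so the expected sum is at least $D_k$. Adding over all windows and levels gives at least $LT$. On $\sigma\mb C$, the total is at most $20\sigma T$. Hence $\sigma\ge L/20$.

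\subsection{The Clairvoyant Scheduler}

Fix arbitrary arrivals. We first assign tasks to windows, and then decide when to serve them within each window.

\subsubsection*{\textup{[}Reservations\textup{]}}
Consider a level-$k$ flow. In the first slot of each window of a frame in which it is eligible, reserve for that window as many of its arrived and unreserved tasks as possible, subject to a total of $D_k$ per frame. The reservation divided by $D_k$ is the flow's \term{share} in the window.

Serving every reservation within its window is acceptable. To see this, fix $j$ and consider the frames counted in $s_{0j}$. Call one short if less than $D_k$ is reserved for those of its windows that end by $j$. If none is short, then $d_j\ge s_{0j}$. Otherwise, take the last short frame, and let $a$ be the first slot of its last window ending by $j$. All $q_{a+1}$ tasks have been reserved by slot $a$. The frames counted in $s_{a+1,j}$ come later, and each adds $D_k$. So $d_j\ge q_{a+1}+s_{a+1,j}$. In both cases, $d_j\ge\psi_j(\bs q)$ by (\ref{E:minplus}).

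\subsubsection*{\textup{[}Lists\textup{]}}
Each level-$k$ window $W$, with label $\ell$, builds its own list of scenes and set of marked flows, both initially empty. As long as there is a scene $\xi$ on its frame such that the unmarked flows of $\mc M(\xi,\ell)$ have shares in $W$ totaling more than $P^3/L$, it lists $\xi$ and marks all of $\mc M(\xi,\ell)$.

A frame has $P^4$ eligible flows, each with shares totaling at most $1$. So the lists of its windows have total length at most $LP$. Call a window \term{congested} if its list is longer than $4L^2$. At most a fraction $1/(4L)$ of the windows in any frame are congested.

Call a slot of $W$ \term{clear} if it lies in no deeper congested window. At least three quarters of the slots in each half of $W$ are clear. In a slot of the second half, call a symbol \term{barred} if it is the $k$th symbol of a scene listed by a deeper uncongested window containing that slot. At most $4L^3$ symbols are barred in a slot. So at most $16L^3$ symbols are barred in more than a quarter of the second half. Call these \term{bad}.

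A marked flow whose symbol is not bad is served evenly over the clear slots of the second half in which its symbol is not barred. Every other flow is served evenly over the clear slots of the first half. Either way, at least $D_k/4$ slots are used, so the flow's rate is at most four times its share.

\begin{IEEEproof}[Proof of Theorem~\ref{T:minplus}]
By Section~\ref{SS:causal2} and Theorem~\ref{T:clair}, we need only show that this schedule satisfies (\ref{E:region2}). Fix a slot $t<T$ and a scene $z$. Every term of (\ref{E:region2}) is at most $4$. For each $k$, let $W$ be the level-$k$ window containing $t$. There are six cases. In the last four, $t$ and the slot of $z$ lie in the same half of $W$.
\begin{itemize}
\item[C1] The two slots lie in different level-$k$ frames. At most a fraction $3L/P\le1/L$ of $A_k(z)$ is eligible in the frame of $t$, so the term is at most $4/L$.
\item[C2] They lie in the same level-$k$ frame but in different level-$(k+1)$ frames. This happens for at most one $k$.
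\item[C3] $W$ is congested. The term vanishes unless $W$ is the deepest congested window containing $t$.
\item[C4] $W$ is uncongested, and $t$ is in its first half. The unmarked flows of $A_k(z)$ have shares totaling at most $P^3/L$. The marked flows served in slot $t$ have bad symbols, and so form at most a fraction $16L^3/P\le1/L$ of $A_k(z)$. The term is at most $8/L$.
\item[C5] $W$ is uncongested, $t$ is in its second half, and $z_k$ is not on its list. Only marked flows are served. They form at most a fraction $4L^2\cdot3L/P\le1/L$ of $A_k(z)$, so the term is at most $4/L$.
\item[C6] $W$ is uncongested, $t$ is in its second half, and $z_k$ is on its list. If a deeper level also falls under C6, then $\eta_k$ is barred in slot $t$, and the term vanishes.
\end{itemize}
Each of C2, C3, and C6 yields at most one non-zero term. The remaining terms total at most $8$. So the sum is at most $20$.
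\end{IEEEproof}

\section{Concluding Remarks}\label{S:remarks}

The price spectrum keeps two virtues of the spectrum: it is defined for each flow alone, and it adds across flows. On any convex capacity region, it decides clairvoyant schedulability exactly. For dual-curve services, it decides causal schedulability up to a factor whose worst case is $\Theta(\log\log n)$. For min-plus services, it can be off by a power of $n$. Dual-curve services were introduced in \cite{XA} because they are cheap to specify and update. Our results give a second reason to prefer them.

Several questions remain. Theorem~\ref{T:upper} is approximate, so it does not identify the exact schedulability condition. Its constant is large, and we have not tried to reduce it. The auction never evaluates the price condition, but an admission test must, and we do not claim that this infinite family of inequalities can be checked efficiently. We also do not know the best exponent in Theorem~\ref{T:minplus}. Finally, our upper bound uses both the divisibility of tasks, in bounding a tick's revenue, and the constancy of the region, in the dilation lemma. Unit-sized tasks and time-varying regions would need further ideas.

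\end{document}
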